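\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{On Less Noisy Broadcast Interference Channels with Strong Interference: Two Capacity Regions and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the discrete memoryless broadcast interference channel (DM-BIC) of Liu and Erkip, in which a point-to-point transmission disturbs one of two broadcast receivers. Their capacity formula for strong interference assumes that the disturbed receiver is the less noisy one even when it treats the interference as noise. For strong interference that is additive over a finite vector space, and symmetric links, we determine the capacity region under a weaker assumption: the disturbed receiver need only be less noisy once the interference is removed. If this receiver observes the sum without noise, the other broadcast link may be arbitrary. The optimal scheme uses linear codes to align the unwanted broadcast message with the interference. Its sum rate can exceed that of the general Liu--Erkip inner bound by an unbounded number of bits. For non-additive channels, a binary example shows that the Liu--Erkip formula is false under its stated hypotheses, even with time-sharing. The formula with time-sharing becomes correct if the less noisy condition is imposed on dependent inputs as well.
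\end{abstract}

\section{Introduction}
The capacity region of a broadcast channel is known when one receiver is less noisy than the other \cite{KM77}, and that of an interference channel is known when the interference is strong \cite{Costa}. It is natural to ask what happens in a network that has both features. A simple model is the broadcast interference channel (BIC), where transmitter 1 serves receivers 1 and 2, and transmitter 2 serves receiver 3 while disturbing receiver 2.

Liu and Erkip \cite{LE} studied the discrete memoryless version of this model. They derived an inner bound $\mathcal R$ that combines the schemes of Marton \cite{Marton} and Han--Kobayashi \cite{Han}. They also stated that superposition coding achieves capacity under strong interference if receiver 2 is \emph{interference-oblivious less noisy} than receiver 1 \cite[Theorem 5]{LE}. The extended version \cite{LEj} keeps this definition and this conclusion. The condition asks receiver 2 to be the better receiver however it is jammed. Neither paper gives a discrete memoryless capacity result for the case where receiver 2 has the better link but the interference can take this advantage away.

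We obtain the following results, all for strong interference.
\begin{enumerate}
\item Our main result, Theorem \ref{main}, gives the capacity region when the interference is additive, the links are symmetric, and receiver 2 is less noisy \emph{given} the interference. If receiver 2 sees a noiseless sum, no assumption on receiver 1 is needed. The sum capacity in this class can be $6/5$ times the largest sum rate of $\mathcal R$ or more, and the difference is unbounded (Proposition \ref{gap}).
\item Some further hypothesis, such as additivity, is unavoidable, because \cite[Theorem 5]{LE} is false as stated. Theorem \ref{counter} gives a counterexample with binary alphabets.
\item For arbitrary finite alphabets, the formula of \cite[Theorem 5]{LE} holds, with time-sharing, under a stronger \emph{jointly less noisy} condition (Theorem \ref{joint}).
\end{enumerate}

The Marton and Han--Kobayashi regions are both known to be suboptimal in general \cite{HLL,NXY}, and hence so is $\mathcal R$. In our examples, however, each of these regions is optimal for the corresponding two-user component of the network.

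The use of linear codes to recover a sum goes back to K\"orner and Marton \cite{KM79}. Alignment by structured codes was developed for many-to-one interference channels in \cite{BPT,PSP} and for three-user broadcast channels in \cite{PP}, and our inner bound adapts that technique. The closest capacity result we know is \cite[Proposition 1]{PSP}. It concerns a binary three-to-one interference channel in a regime where all users attain their interference-free rates at once. Here we determine a full trade-off among the three rates. Our converse introduces two virtual receivers, in the spirit of \cite{GN}, and shows that one auxiliary variable serves both. The symmetrization in our achievability proof is similar to that in \cite{Nair}. The counterexample compares a two-letter code with a single-letter region, as in \cite{NXY}.

Section II gives the model and Section III the new inner bound. Section IV discusses the partial order conditions and the counterexample. Section V contains the capacity regions, and Section VI concludes. The longer proofs are in the appendices.

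\emph{Notation}: We write $[x]^+=\max\{x,0\}$ and $Z_{i+1}^n=(Z_{i+1},\dots,Z_n)$. Logarithms are binary unless stated otherwise. Typicality, the packing lemma and the support lemma are as in \cite{EK}.

\section{Channel Model}
A DM-BIC has finite alphabets and transition law $p(y_1|x_1)p(y_2|x_1,x_2)p(y_3|x_2)$. The messages $W_1,W_2,W_3$ are independent and uniform, with rates $R_1,R_2,R_3\ge0$. The input $X_1^n$ is a function of $(W_1,W_2)$, the input $X_2^n$ is a function of $W_3$, and receiver $j$ estimates $W_j$ from $Y_j^n$. The capacity region $\mathcal C$ is the closure of the set of rate triples attainable with vanishing average error probability. Auxiliary variables are always conditionally independent of the outputs given $(X_1,X_2)$.

\begin{definition}[\cite{Costa,LE}]
The interference is \emph{strong} if $I(X_2;Y_3)\le I(X_2;Y_2|X_1)$ for every $p(x_1)p(x_2)$.
\end{definition}

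By the lemma in \cite{Costa}, strong interference implies $I(X_2^n;Y_3^n)\le I(X_2^n;Y_2^n|X_1^n)$ for all independent $X_1^n,X_2^n$. With Fano's inequality, every reliable sequence of codes therefore satisfies
\begin{equation}
n(R_2+R_3-\epsilon_n)\le I(X_1^n;Y_2^n|W_1)+I(X_2^n;Y_2^n|X_1^n)=I(X_1^n,X_2^n;Y_2^n|W_1),\label{strongn}
\end{equation}
where $\epsilon_n\to0$.

Next we define the additive class. Let $\mathcal G$ be a finite vector space over a finite field $\mathbb F$, and let $\mathcal A$ be a finite set. For $x=(a,v)\in\mathcal A\times\mathcal G$ and $k\in\mathcal G$, write $x+k=(a,v+k)$.

\begin{definition}
A channel $w(y|x)$ with input alphabet $\mathcal A\times\mathcal G$ is \emph{symmetric} if for each $k\in\mathcal G$ there is a permutation $\pi_k$ of its outputs such that $w(\pi_k(y)|x+k)=w(y|x)$ for all $x,y$.
\end{definition}

\begin{definition}
\label{additive}
A DM-BIC is \emph{additive} if $\mathcal X_1=\mathcal A\times\mathcal G$, $\mathcal X_2=\mathcal G$,
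\[
p(y_2|x_1,x_2)=w(y_2|x_1+x_2)
\]
for a symmetric channel $w$, and the uniform input achieves the capacity $C_3$ of $p(y_3|x_2)$.
\end{definition}

No symmetry is required in the coordinate $a$. For example, $X_1$ may range over a vector space and $X_2$ over any subspace. Channels that add an arbitrary independent noise vector, erase coordinates at random, or apply a random matrix known to the receiver are then all symmetric.

\section{An Alignment-Based Rate Region for a General DM-BIC}
In the following scheme, one layer of the broadcast code and the code of transmitter 2 are cosets of nested linear codes.

\begin{theorem}
\label{inner}
Consider any DM-BIC and any finite vector space $\mathcal G$. Let $(U,S)$, $K$ and $K'$ be independent finite random variables, with $K,K'$ uniform on $\mathcal G$. Let $X_1$ be a function of $(U,S,K)$, let $X_2$ be a function of $K'$, and put $T=K+K'$. Then $(R_1,R_2,R_3)\in\mathcal C$ if there are $R_{1a}\in[0,R_1]$ and $R_{2p}\in[0,R_2]$ such that
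\begin{align}
R_{1a}&\le I(K;Y_1|U)\label{i1}\\
R_0+R_{1a}&\le I(U,K;Y_1)\label{i2}\\
R_3&\le I(X_2;Y_3)\label{i3}\\
R_{2p}&\le I(S;Y_2|U,T)\label{i4}\\
R_T&\le I(T;Y_2|U,S)\label{i5}\\
R_{2p}+R_T&\le I(S,T;Y_2|U)\label{i6}\\
R_0+R_{2p}+R_T&\le I(U,S,T;Y_2),\label{i7}
\end{align}
where $R_0=R_1+R_2-R_{1a}-R_{2p}$ and $R_T=\max\{R_{1a},R_3\}$.
\end{theorem}

\begin{IEEEproof}
See App. \ref{appinner}. In outline, the cloud center $U$ carries parts of both broadcast messages, $S$ carries the rest of $W_2$, and $K$ carries the rest of $W_1$. Receiver 2 decodes $U$, $S$ and the sum $T$. Since the linear codes are nested, decoding $T$ costs the rate $\max\{R_{1a},R_3\}$ instead of $R_{1a}+R_3$.
\end{IEEEproof}

\section{Comparison of Rate Regions under Partial Order Broadcast Conditions}
There are three natural ways to say that receiver 2 is less noisy than receiver 1.

\begin{definition}
Compared with receiver 1, receiver 2 is
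\begin{itemize}
\item \emph{interference-cognizant less noisy}, $Y_1\prec_cY_2$, if $I(U;Y_1)\le I(U;Y_2|X_2)$ for all $p(u,x_1)p(x_2)$;
\item \emph{interference-oblivious less noisy}, $Y_1\prec_oY_2$, if $I(U;Y_1)\le I(U;Y_2)$ for all $p(u,x_1)p(x_2)$;
\item \emph{jointly less noisy}, $Y_1\prec_jY_2$, if $I(U;Y_1)\le I(U;Y_2)$ for all $p(u,x_1,x_2)$.
\end{itemize}
\end{definition}

Clearly $\prec_j$ implies $\prec_o$, which implies $\prec_c$. The condition $\prec_o$ is from \cite{LE}, where the cognizant comparison is considered only in the opposite direction.

Let $\mathcal S$ be the closure of the set of rate triples satisfying
\begin{align*}
R_1&\le I(U;Y_1|Q)\\
R_2&\le I(X_1;Y_2|U,X_2,Q)\\
R_3&\le I(X_2;Y_3|Q)\\
R_2+R_3&\le I(X_1,X_2;Y_2|U,Q)
\end{align*}
for some $p(q)p(u,x_1|q)p(x_2|q)$. According to \cite[Theorem 5]{LE}, this region, with $Q$ constant, equals $\mathcal C$ whenever $Y_1\prec_oY_2$ and the interference is strong.

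We also need three of the inequalities that define the general inner bound $\mathcal R$ of \cite[Theorem 1]{LE}, \cite[Theorem 1]{LEj}:
\begin{align}
R_1&\le I(V_1;Y_1|Q)\label{r1}\\
R_1+R_2+R_3&\le I(V_1;Y_1|U_1,Q)+I(V_2,U_2;Y_2|Q)+I(X_2;Y_3|U_2,Q)-I(V_1;V_2|U_1,Q)\label{r2}\\
R_1+R_2+R_3&\le I(V_1;Y_1|Q)+I(V_2,U_2;Y_2|U_1,Q)+I(X_2;Y_3|U_2,Q)-I(V_1;V_2|U_1,Q).\label{r3}
\end{align}
Here $(U_1,V_1,V_2,X_1)$ and $(U_2,X_2)$ are independent given $Q$.

\begin{theorem}
\label{counter}
Let all five alphabets be $\{-1,1\}$, and define a DM-BIC by
\[
\mathbb E[Y_1|X_1]=\frac{X_1}{3},\qquad \mathbb E[Y_2|X_1,X_2]=\frac{X_1+X_2}{2},\qquad \mathbb E[Y_3|X_2]=\frac{6X_2}{11}.
\]
Then $Y_1\prec_oY_2$ and the interference is strong. Every triple in $\mathcal S$ or $\mathcal R$ satisfies
\begin{equation}
\tfrac94R_1+R_2+R_3\le\tfrac12\text{ bit},\label{plane}
\end{equation}
but some triple in $\mathcal C$ violates (\ref{plane}).
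\end{theorem}

\begin{IEEEproof}
See App. \ref{appcounter}. The code works on pairs of channel uses. Transmitter 1 correlates its two symbols positively, and transmitter 2 correlates its two symbols negatively. The correlations cancel at receiver 2. At receiver 1 the correlation survives and makes the cloud center easier to decode.
\end{IEEEproof}

\begin{remark}
The converse in \cite{LE} rests on the inequality $I(Y_1^{i-1};Y_{2,i}|W)\le I(Y_2^{i-1};Y_{2,i}|W)$ \cite[Lemma 7]{LE}. The argument of \cite{NW} for such inequalities conditions on other outputs of receiver 2. This makes the two inputs dependent, and $\prec_o$ says nothing about dependent inputs. For the inputs (\ref{two}) of App. \ref{appcounter}, the inequality fails with $i=2$ and $W$ constant: $Y_{2,1}$ and $Y_{2,2}$ are independent, while $Y_{1,1}$ and $Y_{2,2}$ have covariance $\rho/6>0$.
\end{remark}

\section{Capacity Regions under the Strong Interference Condition}
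For additive channels, the weakest of the three conditions is enough.

\begin{theorem}
\label{main}
Consider an additive DM-BIC with $Y_1\prec_cY_2$ and strong interference. Suppose that either
\begin{itemize}
\item[(i)] $p(y_1|x_1)$ is symmetric, or
\item[(ii)] $Y_2=X_1+X_2$.
\end{itemize}
Then $\mathcal C$ is the set of nonnegative triples satisfying
\begin{align}
R_1&\le I(U;Y_1)\label{c1}\\
R_3&\le C_3\label{c2}\\
R_1+R_2&\le I(U;Y_1)+I(X_1;Y_2|U,X_2)\label{c3}\\
R_2+R_3&\le I(X_1,X_2;Y_2)\label{c4}\\
R_1+R_2+R_3&\le I(U;Y_1)+I(X_1,X_2;Y_2|U)\label{c5}
\end{align}
for some $p(u,x_1)$ with $|\mathcal U|\le|\mathcal X_1|+2$, where $X_2$ is uniform and independent of $(U,X_1)$.
\end{theorem}

\begin{IEEEproof}
See App. \ref{appmain}.
\end{IEEEproof}

\begin{remark}
In case (ii), both $Y_1\prec_cY_2$ and strong interference hold automatically, so $p(y_1|x_1)$ is arbitrary.
\end{remark}

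\begin{remark}
If $Y_1\prec_oY_2$, then (\ref{c5}) implies (\ref{c4}). What remains is the region $\mathcal R_1$ of \cite{LE} with $U_2=X_2$ uniform, which is the second form of the capacity region given there. Thus, for the channels of Theorem \ref{main}, the statement of \cite{LE} is true and is a special case. Under $\prec_c$ alone, the sum rate may exceed $I(X_1,X_2;Y_2)$, so receiver 2 need not be able to decode all three messages.
\end{remark}

The difference between $\prec_c$ and $\prec_o$ is greatest when $|\mathcal A|=1$. A uniform $X_2$ then makes $Y_2$ independent of $X_1$, so $\prec_o$ holds only if the link to receiver 1 has capacity zero. In this case the region takes a simple form, and the ordering can be relaxed further. Let $Z$ denote the output of $w$ with input $X_1$, and let $C_w$ be the capacity of $w$.

\begin{corollary}
\label{cor}
Consider an additive DM-BIC with $|\mathcal A|=1$, symmetric $p(y_1|x_1)$ and strong interference. Suppose that $w$ is more capable than $p(y_1|x_1)$, that is, $I(X_1;Y_1)\le I(X_1;Z)$ for all $p(x_1)$. Let $\mathcal C_{\rm BC}$ be the capacity region of the broadcast channel $X_1\to(Y_1,Z)$. Then
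\[
\mathcal C=\{(R_1,R_2,R_3):\ (R_1,R_2)\in\mathcal C_{\rm BC},\ 0\le R_3\le C_3,\ R_2+R_3\le C_w\}.
\]
\end{corollary}

\begin{IEEEproof}
See App. \ref{appcor}.
\end{IEEEproof}

For instance, let $Y_1=X_1\oplus N_1$, $Y_2=X_1\oplus X_2\oplus N_2$ and $Y_3=X_2\oplus N_3$, where $N_j$ is Bernoulli$(\delta_j)$ and $\delta_1,\delta_3\in[\delta_2,\frac12]$. Write $h$ for the binary entropy function and $*$ for binary convolution. Inserting the known region of the binary symmetric broadcast channel \cite[Ch. 5]{EK} shows that $\mathcal C$ is the union over $\alpha\in[0,\frac12]$ of the regions
\[
R_1\le1-h(\alpha*\delta_1),\quad R_2\le h(\alpha*\delta_2)-h(\delta_2),\quad R_3\le1-h(\delta_3),\quad R_2+R_3\le1-h(\delta_2).
\]

The next example shows that the region of Theorem \ref{main} can be much larger than $\mathcal R$.

\begin{proposition}
\label{gap}
Let $\mathcal X_1=\mathcal X_2=\mathbb F^2$ and $L=\log|\mathbb F|$. Let $Y_1$ be the first coordinate of $X_1$, let $Y_2=X_1+X_2$, and let $Y_3$ be $X_2$ erased with probability $1/2$. The sum capacity is $3L$, while every triple in $\mathcal R$ has sum at most $5L/2$.
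\end{proposition}

\begin{IEEEproof}
Theorem \ref{main} applies, with $C_3=L$. Taking $X_1$ uniform and $U$ equal to its first coordinate gives $(L,L,L)\in\mathcal C$. This sum is optimal by (\ref{c1}) and (\ref{c4}).

To bound $\mathcal R$, fix a value of $Q$ in (\ref{r2}), and put $s=H(Y_1|U_1,V_2)\le L$ and $t=H(X_2|U_2)$. Then
\[
I(V_1;Y_1|U_1)-I(V_1;V_2|U_1)\le I(V_1;Y_1|U_1,V_2)\le s,\qquad I(X_2;Y_3|U_2)=t/2.
\]
The two inputs are independent given $(U_1,V_2,U_2)$, so
\[
H(Y_2|V_2,U_2)\ge H(X_1+X_2|U_1,V_2,U_2)\ge\max\{s,t\}\ge(s+t)/2.
\]
The right-hand side of (\ref{r2}) is therefore at most $s+2L-(s+t)/2+t/2\le5L/2$.
\end{IEEEproof}

Finally we return to channels without additive structure. The converse argument of \cite{LE} becomes valid once the hypothesis is strengthened and time-sharing is retained.

\begin{theorem}
\label{joint}
For every DM-BIC with $Y_1\prec_jY_2$ and strong interference, $\mathcal C=\mathcal S$.
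\end{theorem}

\begin{IEEEproof}
See App. \ref{appjoint}.
\end{IEEEproof}

\section{Conclusion}
We have examined three less noisy conditions for the DM-BIC with strong interference. Under the joint condition, superposition coding with time-sharing is optimal. Under the oblivious condition it need not be, contrary to \cite[Theorem 5]{LE}. Under the cognizant condition, we found the capacity region of additive channels in which the first link is symmetric or the second is noiseless. For non-additive channels, the capacity region under the oblivious or the cognizant condition remains open in general, even for the binary channel of Theorem \ref{counter}.

\appendices
\section{Proof of Theorem \ref{inner}}
\label{appinner}
Since $\mathcal C$ is closed, we may multiply all rates by a factor slightly below one. Each of (\ref{i1})--(\ref{i7}) is then strict or has left-hand side zero.

\textit{Codebook generation}: Let $m$ be an index of rate $R_0$, consisting of a part of $W_1$ of rate $R_1-R_{1a}$ and a part of $W_2$ of rate $R_2-R_{2p}$. Let $j$ index the rest of $W_2$. For each $m$, draw $u^n(m)$ i.i.d. from $p(u)$ and a dither $d(m)$ uniformly from $\mathcal G^n$. For each $(m,j)$, draw $s^n(m,j)$ from $\prod_ip(s_i|u_i(m))$.

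Put $\ell_1=\lfloor nR_{1a}/\log|\mathbb F|\rfloor$, $\ell_3=\lfloor nR_3/\log|\mathbb F|\rfloor$ and $\ell=\max\{\ell_1,\ell_3\}$. Represent the rest of $W_1$ by a vector $a\in\mathbb F^\ell$ supported on the first $\ell_1$ coordinates. Represent $W_3$ by a vector $b\in\mathbb F^\ell$ supported on the first $\ell_3$ coordinates. Independently draw a uniformly random linear map $\Gamma:\mathbb F^\ell\to\mathcal G^n$ and a uniform dither $d'\in\mathcal G^n$. For $c\in\mathbb F^\ell$, define
\[
k^n(m,a)=\Gamma a+d(m),\qquad k'^n(b)=\Gamma b+d',\qquad t^n(m,c)=\Gamma c+d(m)+d'.
\]
Then $k^n(m,a)+k'^n(b)=t^n(m,a+b)$.

\textit{Encoding}: The transmitters apply the given functions, symbol by symbol, to $(u^n(m),s^n(m,j),k^n(m,a))$ and to $k'^n(b)$.

\textit{Decoding}: Each receiver looks for the unique indices whose codewords are jointly typical with its output. Receiver 1 searches over $(\hat m,\hat a)$ using $(u^n,k^n)$. Receiver 3 searches over $\hat b$ using $k'^n$. Receiver 2 searches over $(\hat m,\hat j,\hat c)$ using $(u^n,s^n,t^n)$.

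\textit{Analysis of error probability}: Fix the transmitted indices $(m,j,a,b)$ and let $c=a+b$. Let $\Xi$ consist of the four transmitted codewords and the three output sequences. Because of the dithers, $\Xi$ is i.i.d. with the law in the theorem and is independent of $\Gamma$. The correct codewords are thus jointly typical with the outputs with probability tending to one. Competing codewords have the following laws.
\begin{itemize}
\item If $\hat m\ne m$, the competing tuple $(u^n,k^n)$ or $(u^n,s^n,t^n)$ has its nominal law and is independent of $\Xi$, because it uses a fresh cloud center, satellite and dither.
\item For $e\ne0$, the vector $\Gamma e$ is uniform on $\mathcal G^n$. Hence each of $k^n(m,\hat a)$, $k'^n(\hat b)$ and $t^n(m,\hat c)$, with $\hat a\ne a$, $\hat b\ne b$ and $\hat c\ne c$ respectively, is uniform and independent of $\Xi$.
\item If $\hat j\ne j$, then $s^n(m,\hat j)$ is independent of $(\Xi,\Gamma)$ given $u^n(m)$.
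\end{itemize}
The packing lemma is a union bound and needs no independence among competitors. At receiver 1, the events $\{\hat m=m,\hat a\ne a\}$ and $\{\hat m\ne m\}$ have vanishing probability by (\ref{i1}) and (\ref{i2}). Receiver 3 succeeds by (\ref{i3}), since $I(K';Y_3)=I(X_2;Y_3)$. At receiver 2 with $\hat m=m$, errors in $j$ only, in $c$ only, and in both are covered by (\ref{i4}), (\ref{i5}) and (\ref{i6}). Errors with $\hat m\ne m$ are covered by (\ref{i7}). Whenever a left-hand side is zero, the corresponding set of competitors is empty. \hfill$\blacksquare$

\section{Proof of Theorem \ref{counter}}
\label{appcounter}
In this appendix information is measured in nats. A $\{-1,1\}$-valued variable with mean $s$ has entropy $\ln2-g(s)$, where
\[
g(s)=\sum_{k\ge1}\frac{s^{2k}}{2k(2k-1)},\qquad g'(s)=\frac12\ln\frac{1+s}{1-s},\qquad g''(s)=\frac1{1-s^2}.
\]
Given $p(u,x_1)p(x_2)$, put $M=\mathbb E[X_1|U]$, $\mu=\mathbb EX_1$ and $t=\mathbb EX_2$. Then
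\begin{align*}
I(U;Y_1)&=\mathbb Eg(M/3)-g(\mu/3),\\
I(U;Y_2)&=\mathbb Eg\big(\tfrac{M+t}2\big)-g\big(\tfrac{\mu+t}2\big),\\
I(X_1,X_2;Y_2|U)&=\tfrac{1+\mu t}2\ln2-\mathbb Eg\big(\tfrac{M+t}2\big).
\end{align*}

\noindent\textit{1. The condition $Y_1\prec_oY_2$.}
On $(-1,1)$, the function $m\mapsto g(\frac{m+t}2)-g(\frac m3)$ has second derivative
\[
\frac1{4-(m+t)^2}-\frac1{9-m^2}\ge\frac14-\frac18>0.
\]
Jensen's inequality gives $I(U;Y_2)\ge I(U;Y_1)$.

\medskip\noindent\textit{2. Strong interference.}
Let $d=6/11$. By sign symmetry, it suffices to show that
\[
F(t)=I(X_2;Y_2|X_1=1)-I(X_2;Y_3)=\tfrac{1+t}2\ln2-g\big(\tfrac{1+t}2\big)-g(d)+g(dt)
\]
is nonnegative on $[-1,1]$. We have $F(\pm1)=0$. Also $F'(-1)=\frac12\big(\ln2-\frac6{11}\ln\frac{17}5\big)>0$, since $(17/5)^6<1545<2^{11}$. The second derivative
\[
F''(t)=\frac{d^2}{1-d^2t^2}-\frac1{4-(1+t)^2}
\]
has the sign of $d^2(3-2t)-1$. Thus, for some $t_0\in(-1,1)$, $F$ is convex on $[-1,t_0]$ and concave on $[t_0,1]$. On the first interval it increases from zero. On the second it is concave with nonnegative endpoint values. Hence $F\ge0$.

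\medskip\noindent\textit{3. The single-letter bound.}
We claim that
\begin{equation}
\tfrac94I(U;Y_1)+I(X_1,X_2;Y_2|U)\le\tfrac12\ln2\qquad\text{for all }p(u,x_1)p(x_2).\label{sl}
\end{equation}
For $|m|\le1$, the series for $g$ gives
\[
\frac{m^2}8\le\frac94g\Big(\frac m3\Big)\le\frac{m^2}8+\frac94\cdot\frac{m^4}{12\cdot81}\cdot\frac1{1-1/9}=\frac{m^2}8+\frac{m^4}{384}.
\]
The series and the tangent bound $(m+t)^4\ge m^4+4m^3t$ give
\[
g\Big(\frac{m+t}2\Big)\ge\frac{(m+t)^2}8+\frac{m^4+4m^3t}{192}.
\]
Since $m^2+8mt\ge-16t^2$, it follows that
\[
\frac94g\Big(\frac m3\Big)-g\Big(\frac{m+t}2\Big)\le-\frac{mt}4-\frac{t^2}8-\frac{m^2(m^2+8mt)}{384}\le-\frac{mt}4-\frac{t^2}{12}.
\]
Averaging over $m=M$, the left-hand side of (\ref{sl}) is at most
\[
\frac{\ln2}2+\Big(\frac{\ln2}2-\frac14\Big)\mu t-\frac{t^2}{12}-\frac{\mu^2}8.
\]
Now $0<\frac{\ln2}2-\frac14<0.1$ and $\frac{t^2}{12}+\frac{\mu^2}8\ge\frac{2|\mu t|}{\sqrt{96}}\ge0.2|\mu t|$. This proves (\ref{sl}). Averaging over $Q$ gives (\ref{plane}) for $\mathcal S$.

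For $\mathcal R$, fix a value of $Q$ and put $U=(U_1,V_1)$. The independence of the two transmitters' variables and strong interference give
\begin{align*}
I(V_2,U_2;Y_2|U_1)-I(V_1;V_2|U_1)&\le I(V_2,U_2;Y_2|U)\le I(X_1,U_2;Y_2|U),\\
I(X_2;Y_3|U_2)&\le I(X_2;Y_2|X_1,U_2)=I(X_2;Y_2|X_1,U_2,U).
\end{align*}
Thus the right-hand sides of (\ref{r1}) and (\ref{r3}) are at most $I(U;Y_1)$ and $I(U;Y_1)+I(X_1,X_2;Y_2|U)$. Add $5/4$ times the first to the second, apply (\ref{sl}), and average over $Q$. This gives (\ref{plane}) for $\mathcal R$.

\medskip\noindent\textit{4. A two-letter code.}
Boldface letters denote pairs of consecutive symbols. Let $0<\rho\le1/2$, let $U$ be uniform on $\{-1,1\}$, and let $\mathbf X_2$ be independent of $(U,\mathbf X_1)$, with
\begin{equation}
\begin{aligned}
\Pr\{\mathbf X_1=(x,x')|U=u\}&=\tfrac14\big(1+\tfrac\rho2u(x-x')+\rho xx'\big),\\
\Pr\{\mathbf X_2=(x,x')\}&=\tfrac14(1-\rho xx').
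\end{aligned}\label{two}
\end{equation}
The law of a pair of signs is determined by its two means and the mean of the product. At receiver 2, the product has conditional mean $(\rho-\rho)/4=0$. Hence
\begin{align*}
\Pr\{\mathbf Y_1=(y,y')|U=u\}&=\tfrac14\big(1+\tfrac\rho6u(y-y')+\tfrac\rho9yy'\big),\\
\Pr\{\mathbf Y_2=(y,y')|U=u\}&=\tfrac14\big(1+\tfrac\rho4u(y-y')\big).
\end{align*}
Only outputs with $y\ne y'$ carry information about $U$. With $\theta=1-\rho/9$, we get
\[
I(U;\mathbf Y_1)=\frac\theta2g\Big(\frac\rho{3\theta}\Big)\ge\frac{\rho^2}{36\theta},\qquad I(U;\mathbf Y_2)=\frac12g\Big(\frac\rho2\Big)\ge\frac{\rho^2}{16}>\frac{\rho^2}{36\theta}.
\]
Moreover, $\mathbf Y_2$ is uniform and $H(\mathbf Y_2|\mathbf X_1,\mathbf X_2)=\ln2$. Therefore $I(\mathbf X_1,\mathbf X_2;\mathbf Y_2|U)=\ln2-\frac12g(\rho/2)$. Set
\[
2R_1=\frac{\rho^2}{36\theta},\qquad 2R_2=I(\mathbf X_1;\mathbf Y_2|U,\mathbf X_2),\qquad 2R_3=I(\mathbf X_2;\mathbf Y_2|U).
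\]
As $\rho\to0$, we have $2R_3\to2g(1/2)$ and $I(\mathbf X_2;\mathbf Y_3)\to2g(6/11)$. So $2R_3<I(\mathbf X_2;\mathbf Y_3)$ for small $\rho$.

Now use superposition coding on pairs of channel uses, with the cloud center $U$ carrying $W_1$. Receiver 1 decodes $U$, and receiver 3 decodes $\mathbf X_2$. Receiver 2 decodes $U$, $\mathbf X_2$ and $\mathbf X_1$ in this order. The relations above are the rate conditions for these steps, so $(R_1,R_2,R_3)\in\mathcal C$ for small $\rho$. Finally,
\[
2\big(\tfrac94R_1+R_2+R_3\big)=\frac{\rho^2}{16\theta}+\ln2-\frac12g\Big(\frac\rho2\Big)=\ln2+\frac{\rho^3}{144}+O(\rho^4).
\]
This exceeds $\ln2$ for all sufficiently small $\rho>0$, which violates (\ref{plane}). \hfill$\blacksquare$

\section{Proof of Theorem \ref{main}}
\label{appmain}
Recall that $Z$ is the output of $w$ with input $X_1$. Taking $X_2=0$ in $Y_1\prec_cY_2$ gives
\begin{equation}
I(V;Y_1)\le I(V;Z)\qquad\text{for all }p(v,x_1).\label{ln}
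\end{equation}
By averaging, (\ref{ln}) also holds conditionally on any further auxiliary variable.

\subsection{Converse}
This part uses neither (i) nor (ii). Let $\pi_k$ be the permutations associated with $w$. Put $\bar Z=\pi_K(Z)$, where $K$ is uniform on $\mathcal G$ and independent of everything else. Given $X_1=x_1$ and $K=k$, the variable $\bar Z$ has law $w(\cdot|x_1+k)$. Thus $Z$ and $\bar Z$ model receiver 2 under zero and uniform interference. The entropy of $w(\cdot|x_1+k)$ does not depend on $k$. Hence, for $X_2$ uniform and independent of $(U,X_1)$,
\begin{equation}
\begin{aligned}
I(X_1;Y_2|U,X_2)&=I(X_1;Z|U),\\
I(X_1,X_2;Y_2|U)&=H(\bar Z|U)-H(Z|X_1),\\
I(X_1,X_2;Y_2)&=H(\bar Z)-H(Z|X_1).
\end{aligned}\label{dict}
\end{equation}

Take a reliable sequence of codes. Generate $(Z_i,\bar Z_i)$ from $X_{1,i}$ with fresh randomness for each $i$, and define
\[
U_i=(W_1,Y_1^{i-1},\bar Z_{i+1}^n),\qquad U_i'=(U_i,Z_{i+1}^n).
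\]

\noindent\textit{1. Multi-letter bounds.}
Fano's inequality gives $R_3-\epsilon_n\le C_3$ and $n(R_1-\epsilon_n)\le I(W_1;Y_1^n)$. Expanding the latter in two ways yields
\begin{align}
n(R_1-\epsilon_n)&\le\sum_iI(U_i;Y_{1,i}),\label{m0}\\
n(R_1-\epsilon_n)&\le\sum_iI(X_{1,i};Y_{1,i})-I(X_1^n;Y_1^n|W_1).\label{m1}
\end{align}
Given $X_2^n$, the output $Y_2^n$ is distributed as a known permutation of $Z^n$. Since $X_2^n$ is independent of $(W_1,W_2)$,
\begin{equation}
n(R_2-\epsilon_n)\le I(X_1^n;Y_2^n|W_1,X_2^n)=I(X_1^n;Z^n|W_1).\label{m2}
\end{equation}
Next apply $\pi_{K_i}$ to $Y_{2,i}$ for each $i$, with fresh independent uniform $K_i$. Jointly with $W_1$, the result has the law of $\bar Z^n$, whatever the codebook of transmitter 2. Conditioning on $K^n$ shows that $H(\bar Z^n|W_1)\ge H(Y_2^n|W_1)$. Therefore (\ref{strongn}) gives
\begin{align}
n(R_2+R_3-\epsilon_n)&\le H(\bar Z^n|W_1)-\sum_iH(Z_i|X_{1,i})\label{m3}\\
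&=I(X_1^n;\bar Z^n|W_1)+\sum_i\big[H(\bar Z_i|X_{1,i})-H(Z_i|X_{1,i})\big].\label{m4}
\end{align}
In particular, by (\ref{m3}),
\begin{equation}
n(R_2+R_3-\epsilon_n)\le\sum_i\big[H(\bar Z_i)-H(Z_i|X_{1,i})\big].\label{s23}
\end{equation}

\noindent\textit{2. One auxiliary variable for both sum bounds.}
Let $V_i$ be either $\bar Z_i$ or $(Z_i,\bar Z_i)$, and put $\Omega_i=(W_1,Y_1^{i-1},V_{i+1}^n)$. We use the following form of the Csisz\'ar sum identity:
\begin{equation}
I(X_1^n;V^n|W_1)-I(X_1^n;Y_1^n|W_1)=\sum_i\big[I(X_{1,i};V_i|\Omega_i)-I(X_{1,i};Y_{1,i}|\Omega_i)\big].\label{tel}
\end{equation}
To verify it, note that
\[
H(V_i|\Omega_i)-H(Y_{1,i}|\Omega_i)=H(Y_1^{i-1},V_i^n|W_1)-H(Y_1^i,V_{i+1}^n|W_1).
\]
These terms sum to $H(V^n|W_1)-H(Y_1^n|W_1)$. Subtracting $\sum_i[H(V_i|X_{1,i})-H(Y_{1,i}|X_{1,i})]$ and using memorylessness gives (\ref{tel}).

First take $V_i=\bar Z_i$, so that $\Omega_i=U_i$. Add (\ref{m1}) and (\ref{m4}), apply (\ref{tel}), and use $I(X_{1,i};Y_{1,i})-I(X_{1,i};Y_{1,i}|U_i)=I(U_i;Y_{1,i})$. We obtain
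\begin{equation}
n(R_1+R_2+R_3-2\epsilon_n)\le\sum_i\big[I(U_i;Y_{1,i})+H(\bar Z_i|U_i)-H(Z_i|X_{1,i})\big].\label{s123}
\end{equation}

Now take $V_i=(Z_i,\bar Z_i)$, so that $\Omega_i$ is equivalent to $U_i'$. Since $\bar Z_i$ is a degraded version of $Z_i$, the left-hand side of (\ref{tel}) is $I(X_1^n;Z^n|W_1)-I(X_1^n;Y_1^n|W_1)$. Its $i$th summand is
\begin{align*}
&I(X_{1,i};Z_i|U_i')-I(X_{1,i};Y_{1,i}|U_i')\\
&\quad=I(X_{1,i};Z_i|U_i)-I(X_{1,i};Y_{1,i}|U_i)-\big[I(U_i';Z_i|U_i)-I(U_i';Y_{1,i}|U_i)\big]\\
&\quad\le I(X_{1,i};Z_i|U_i)-I(X_{1,i};Y_{1,i}|U_i).
\end{align*}
Here we used the Markov chain $U_i\to U_i'\to X_{1,i}\to(Y_{1,i},Z_i)$ and (\ref{ln}). Adding (\ref{m1}) and (\ref{m2}) now gives a bound with the same variable $U_i$:
\begin{equation}
n(R_1+R_2-2\epsilon_n)\le\sum_i\big[I(U_i;Y_{1,i})+I(X_{1,i};Z_i|U_i)\big].\label{s12}
\end{equation}

\noindent\textit{3. Single-letter form.}
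Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put $U=(U_Q,Q)$ and $X_1=X_{1,Q}$. Then $I(U_Q;Y_1|Q)\le I(U;Y_1)$ and $H(\bar Z|Q)\le H(\bar Z)$. By (\ref{dict}), the bounds (\ref{m0}), (\ref{s12}), (\ref{s23}) and (\ref{s123}) give (\ref{c1}), (\ref{c3}), (\ref{c4}) and (\ref{c5}) up to $2\epsilon_n$. By the support lemma, we can preserve $p(x_1)$, $H(Y_1|U)$, $H(Z|U)$ and $H(\bar Z|U)$ with $|\mathcal U|\le|\mathcal X_1|+2$. These distributions form a compact set, so letting $n\to\infty$ along a subsequence completes the converse.

\subsection{Achievability in case (i)}
Fix $p(u,x_1)$ and a triple satisfying (\ref{c1})--(\ref{c5}). With $X_2$ uniform and independent of $(U,X_1)$, put
\[
B=I(X_1;Y_2|U,X_2),\quad C=I(X_2;Y_2|X_1),\quad D=I(X_1,X_2;Y_2|U),\quad E=I(X_1,X_2;Y_2).
\]
The chain rule, the independence of $X_2$, and strong interference give
\begin{equation}
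D-B=I(X_2;Y_2|U)\le C\le D,\qquad E-D=I(U;Y_2),\qquad C_3\le C.\label{rel}
\end{equation}

Apply Theorem \ref{inner} with $(U,S)$ distributed as $p(u,x_1)$ and with channel inputs $S+K$ and $K'$. Denote the resulting outputs by $\hat Y_1,\hat Y_2$. The tuple $(U,S,T,\hat Y_2)$ has the law of $(U,X_1,X_2,Y_2)$. The right-hand sides of (\ref{i4})--(\ref{i7}) are thus $B,C,D,E$, in this order. Those of (\ref{i1}) and (\ref{i2}) are $J$ and $J_0+J$, where
\[
J=I(K;\hat Y_1|U),\qquad J_0=I(U;\hat Y_1).
\]
The symmetry of $p(y_1|x_1)$ gives
\begin{equation}
J_0+J\ge I(U;\hat Y_1|K)=I(U;Y_1).\label{sym}
\end{equation}
Let $\hat Z$ be the output of $w$ with input $S+K$. Then $(U,K,\hat Z)$ has the law of $(U,X_2,Y_2)$, so (\ref{ln}) and (\ref{rel}) give
\begin{equation}
J\le I(K;\hat Z|U)=D-B,\qquad J_0\le I(U;\hat Z)=E-D.\label{JJ}
\end{equation}

By (\ref{sym}), we may replace $I(U;Y_1)$ by $J_0+J$ in (\ref{c1}), (\ref{c3}) and (\ref{c5}). Choose
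\begin{equation}
R_{1a}=\min\{R_1,J\},\qquad R_{2p}=[R_1+R_2-J_0-J]^+.\label{split}
\end{equation}
Then $R_{2p}\le R_2$ by (\ref{c1}). Inequalities (\ref{i1}) and (\ref{i2}) hold by construction, (\ref{i3}) is (\ref{c2}), and (\ref{i4}) follows from (\ref{c3}). Inequality (\ref{i5}) holds because $R_T\le\max\{J,C_3\}\le C$. For (\ref{i6}), we use (\ref{JJ}), (\ref{rel}) and (\ref{c5}):
\[
R_{2p}+R_{1a}\le B+J\le D,\qquad R_{2p}+R_3=\max\{R_3,\ R_1+R_2+R_3-J_0-J\}\le D.
\]
Finally, by (\ref{c3})--(\ref{c5}) and (\ref{JJ}), the left-hand side of (\ref{i7}) is
\[
\max\{R_1+R_2,\ R_2+R_3,\ R_1+R_2+R_3-J\}\le\max\{J_0+J+B,\ E,\ J_0+D\}=E.
\]
Hence the triple lies in $\mathcal C$.

\subsection{Achievability in case (ii)}
Write $X_1=(A,X')$ with $A\in\mathcal A$ and $X'\in\mathcal G$. Fix $p(u,x_1)$ and a triple satisfying (\ref{c1})--(\ref{c5}), and put $\beta=\log|\mathcal G|-R_3\ge0$. Since $I(U;Y_1)+H(X_1|U)\le H(X_1)$, inequalities (\ref{c3})--(\ref{c5}) imply
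\begin{equation}
\begin{aligned}
R_2&\le H(A)+\min\{H(X'|A),\beta\},\\
R_1+R_2&\le I(U;Y_1)+H(A|U)+\min\{H(X'|A,U),\beta\}.
\end{aligned}\label{target}
\end{equation}
Let $r=\lceil n\beta/\log|\mathbb F|\rceil$, and let $\varphi:\mathcal G^n\to\mathbb F^r$ be a uniformly random linear map. We need a standard hashing fact.

\begin{lemma}
\label{hash}
Let $(V_i,N_i)$ be i.i.d. finite random pairs with $V_i\in\mathcal G$. Then $\frac1nH(\varphi(V^n)|N^n)$, regarded as a function of $\varphi$, converges in probability to $\min\{H(V|N),\beta\}$.
\end{lemma}

\begin{IEEEproof}
For every $\varphi$, the entropy is at most $\min\{nH(V|N),r\log|\mathbb F|\}$. Two distinct vectors have the same image with probability $|\mathbb F|^{-r}$. By Jensen's inequality, the mean of the entropy over $\varphi$ is therefore at least
\[
\mathbb E\big[-\log\big(p(V^n|N^n)+|\mathbb F|^{-r}\big)\big]\ge\mathbb E\min\{-\log p(V^n|N^n),\ r\log|\mathbb F|\}-1.
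\]
By the law of large numbers, this is $n\min\{H(V|N),\beta\}-o(n)$. Markov's inequality, applied to the gap from the upper bound, proves the claim.
\end{IEEEproof}

Apply Lemma \ref{hash} to the three pairs $(X',A)$, $(X',(A,U))$ and $(X_2,Y_3)$, with $X_2$ uniform. Fix a sequence of maps $\varphi$ along which all three limits hold. Since $H(X_2|Y_3)=\log|\mathcal G|-C_3\le\beta$, a uniform $X_2^n$ satisfies
\[
I(X_2^n;Y_3^n|\varphi(X_2^n))\ge nC_3-r\log|\mathbb F|+H(\varphi(X_2^n)|Y_3^n)=nR_3-o(n).
\]
So, for some $\sigma$, the $n$-fold channel to receiver 3 with inputs restricted to $\varphi^{-1}(\sigma)$ has capacity at least $nR_3-o(n)$.

Treat $n$ channel uses as one symbol, and let transmitter 2 use a capacity-approaching code over this restricted alphabet. Whatever it sends, receiver 2 can compute
\[
\Phi=(A^n,\varphi(X'^n))=(A^n,\varphi(X'^n+X_2^n)-\sigma),
\]
which is a function of $X_1^n$. Transmitter 1 therefore faces a semi-deterministic broadcast channel. For such a channel and any $p(u^n,x_1^n)$, all rates with
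\[
nR_1\le I(U^n;Y_1^n),\qquad nR_2\le H(\Phi),\qquad n(R_1+R_2)\le I(U^n;Y_1^n)+H(\Phi|U^n)
\]
are in the capacity region \cite{Marton,GP}. Take $(U^n,X_1^n)$ i.i.d. By the choice of $\varphi$, these three bounds, divided by $n$, converge to those in (\ref{c1}) and (\ref{target}). Since $\mathcal C$ is closed, it contains the triple. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor}}
\label{appcor}
A receiver that observes $Z^n$ can simulate $Y_2^n$ by drawing its own copy of $W_3$ and applying the corresponding permutations. Hence every achievable triple has $(R_1,R_2)\in\mathcal C_{\rm BC}$. Also $R_3\le C_3$, and (\ref{strongn}) gives $R_2+R_3\le C_w$.

For achievability, we use the capacity theorem for more capable broadcast channels \cite{EG}. It states that $\mathcal C_{\rm BC}$ is the union over $p(u,x_1)$ of the regions
\[
R_1\le I(U;Y_1),\qquad R_1+R_2\le I(U;Y_1)+I(X_1;Z|U),\qquad R_1+R_2\le I(X_1;Z).
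\]
Use the construction for case (i) in App. \ref{appmain}, with the split (\ref{split}). The verification of (\ref{i1})--(\ref{i4}) there used only (\ref{sym}) and (\ref{c1})--(\ref{c3}), so it still applies. Since $|\mathcal A|=1$, the input $S+K$ is uniform and independent of $U$. Thus $J_0=0$ and $R_{1a}=R_1$. By symmetry and concavity, the uniform input achieves $C_w$, so $C=D=E=C_w$. The left-hand sides of (\ref{i5})--(\ref{i7}) are at most $R_2+\max\{R_1,R_3\}\le C_w$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{joint}}
\label{appjoint}
Achievability follows from the superposition scheme of \cite{LE} with time-sharing. Both broadcast receivers decode $U$, which is possible because $I(U;Y_1|Q)\le I(U;Y_2|Q)$. Receiver 2 then decodes $(W_2,W_3)$ as in a multiple access channel. The additional constraint $R_3\le I(X_2;Y_2|X_1,Q)$ is implied by strong interference.

For the converse, we use \cite[Lemma 1]{NW}. It states that if $Y_2$ is less noisy than $Y_1$ in a memoryless broadcast channel with input $X$, and $M\to X^n\to(Y_1^n,Y_2^n)$ is a Markov chain, then
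\[
H(Y_{2,i}|M,Y_2^{i-1})\le H(Y_{2,i}|M,Y_1^{i-1}).
\]
The condition $Y_1\prec_jY_2$ is exactly this hypothesis for $X=(X_1,X_2)$.

Put $U_i=(W_1,Y_1^{i-1})$. Fano's inequality gives $n(R_1-\epsilon_n)\le\sum_iI(U_i;Y_{1,i})$ and $n(R_3-\epsilon_n)\le\sum_iI(X_{2,i};Y_{3,i})$. The lemma with $M=(W_1,X_2^n)$ gives
\[
n(R_2-\epsilon_n)\le I(X_1^n;Y_2^n|W_1,X_2^n)\le\sum_i\big[H(Y_{2,i}|U_i,X_{2,i})-H(Y_{2,i}|X_{1,i},X_{2,i})\big].
\]
The lemma with $M=W_1$, together with (\ref{strongn}), gives
\[
n(R_2+R_3-\epsilon_n)\le\sum_i\big[H(Y_{2,i}|U_i)-H(Y_{2,i}|X_{1,i},X_{2,i})\big].
\]
The summands are $I(X_{1,i};Y_{2,i}|U_i,X_{2,i})$ and $I(X_{1,i},X_{2,i};Y_{2,i}|U_i)$, respectively. For each $i$, the pair $(U_i,X_{1,i})$ is independent of $X_{2,i}$. Taking $Q$ uniform on $\{1,\dots,n\}$, setting $U=U_Q$ and letting $n\to\infty$ shows that $(R_1,R_2,R_3)\in\mathcal S$. \hfill$\blacksquare$

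\end{document}
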